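# The Information Content and the Repair Cost of Infinitely Wide Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

How much information does an infinitely wide network store about its training set, and is that the right quantity to charge it for? Bernstein and Yue (2021) express this information as the negative log probability of a Gaussian orthant. They bound it from above in closed form and feed the result to PAC-Bayes. This paper sharpens both steps. First, it determines the information content to within a factor of 21, for every kernel and every training set, by one convex minimisation. It also gives a deterministic upper bound that is sublinear in the sample size exactly when the information content is. Second, it shows that test error is controlled by the *repair cost*: the mean squared distance from a random network to the set of solutions. The repair cost is at most twice the information content, and it can stay bounded while the information content outgrows the sample size. The resulting bound therefore goes beyond what even an exact evaluation of the information content could deliver. As a corollary, a random consistent linear classifier is an optimal PAC learner.

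## 1 Introduction

A wide neural network can fit its training data in many ways, and some of them generalise badly. Why should a typical solution be any good? The PAC-Bayesian answer involves the probability $\mathbb P[V_S]$ that a randomly initialised network happens to fit the $n$ training points $S$. In terms of the *information content* $\mathcal I[V_S]=\ln(1/\mathbb P[V_S])$, it reads:

$$\text{test error}\;\lesssim\;\frac{\text{information content}}{\#\,\text{training data}}. \tag{1}$$

At infinite width, the outputs on the training inputs are Gaussian with some covariance $\Sigma$. For labels $c\in\{\pm1\}^n$, the main theorem of Bernstein and Yue (2021, Theorem 3) supplies a Monte-Carlo formula for $\mathcal I[V_S]$ and the bound

$$\mathcal I[V_S]\le \frac n5+\sqrt[n]{\det\Sigma}\left[\Big(\frac12-\frac1\pi\Big)\operatorname{tr}\Sigma^{-1}+\frac1\pi c^T\Sigma^{-1}c\right]. \tag{2}$$

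Their Theorem 4 substitutes these into (1).

Accuracy is lost at both steps. By the AM–GM inequality, the right-hand side of (2) always exceeds $0.38n$, however easy the problem. And (1) charges for every bit that the network has absorbed, including bits that only add precision along directions it has already learned.

This paper addresses the first loss with two-sided bounds on $\mathcal I[V_S]$. It addresses the second by asking how far a random network must be moved before it fits the data, which leads to a stronger rule:

$$\text{test error}\;\lesssim\;\frac{\text{mean squared distance to a solution}}{\#\,\text{training data}}. \tag{3}$$

The left-hand sides of (1) and (3) are the same quantity: the test error averaged over all solutions. No training algorithm is involved.

Section 2 reviews earlier work and lists the contributions. Section 3 sets up the geometry. Section 4 gives a conditional form of PAC-Bayes. Section 5 characterises the information content, and Section 6 establishes (3). Section 7 works through examples that separate (3) from (1). Proofs are in Appendix A.

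## 2 Related Work

*Must a learner pay for everything it has memorised?*

**Information in wide networks.** Valle-Pérez et al. (2019) combined PAC-Bayes (McAllester, 1998; Seeger, 2002) with the Gaussian process limit of wide networks (Neal, 1994; Lee et al., 2018), using approximate integration. Bernstein and Yue (2021) derived (2). Bernstein, Farhang and Yue (2021) identified essentially the same expression as a Kullback–Leibler divergence. They also showed that the posterior mean errs at most $\mathrm e$ times as often as a posterior draw.

**Gaussian measure of convex sets.** For unit variances, Bakshi (2026) proved that $\mathcal I[V_S]\le(\ln2-1/\pi)n+c^T\Sigma^{-1}c/\pi$. This closed form always exceeds $0.37n$, and the variational bound behind it is one-sided. Building on Kuelbs and Li (1993), Mourtada (2026) obtained two-sided estimates for centrally *symmetric* convex sets. These use covering numbers and local widths, and hold up to unspecified constants in the exponent and in the dilation of the set. They are the closest precedent for Theorem 1(a). Pathak and Zhivotovskiy (2026) use integrals of metric projections to study a different quantity, the Gaussian width. Orthant probabilities can also be estimated by Markov chain integration (Lovász and Vempala, 2006), which returns a number rather than a formula.

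**Optimal rates without uniform convergence.** In dimension $r\ge2$, the *worst* consistent affine classifier can have error of order $r\ln(n/r)/n$ (Kontorovich and Larsen, 2026). The support vector machine avoids the logarithm because it is a stable compression scheme (Bousquet et al., 2020). For a *random* consistent classifier, Haussler et al. (1994) obtained expected error $O(r/n)$ when the target is itself drawn from the prior. Livni and Moran (2020) showed that the standard PAC-Bayes bound gives no distribution-free guarantee even for thresholds. Data-dependent priors (Catoni, 2007; Grünwald et al., 2021) are a known way around such obstacles.

**This paper's contributions.** The first contribution is a two-sided characterisation of Gaussian orthant probabilities with explicit constants, together with a deterministic bound that has an approximation guarantee (Theorem 1).

The second is a generalisation bound in terms of the repair cost (Theorem 2). It is never weaker than Theorem 4 of Bernstein and Yue (2021), even with the information content evaluated exactly. It can be $O(1/n)$ when that theorem is vacuous. It also gives the optimal rate for a random consistent linear classifier, for every target and input distribution (Corollary 1).

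The passage from leave-one-out estimates to tail bounds adapts the random deletion arguments of Gärtner and Welzl (2001) and Bousquet et al. (2020). The new ingredients are Lemmas 2 and 3, which make such arguments apply to an entire version space.

## 3 Information, Cones & Repair

Throughout, the prior $\mathbb P$ is the law of a jointly measurable, centred Gaussian process $f$ with positive variance at every input. Infinitely wide networks are the motivating case.

For a training set $S=((x_i,c_i))_{i\le n}$, the *version space* is $V_S=\{f:c_if(x_i)>0\text{ for all }i\}$. For $T\subset\{1,\dots,n\}$, the set $V_T$ imposes only the constraints indexed by $T$. The test error $\varepsilon(f)$ is the probability that $cf(x)\le0$ on a fresh example $(x,c)$, and $\varepsilon(V_S):=\mathbb E[\varepsilon(f)\mid f\in V_S]$.

Let $\Sigma_{ij}=\mathbb E[f(x_i)f(x_j)]$ and $d=\operatorname{rank}\Sigma$. Choose $a_1,\dots,a_n\in\mathbb R^d$ with $\langle a_i,a_j\rangle=c_ic_j\Sigma_{ij}$. Let $g$ have the standard Gaussian law $\gamma$ on $\mathbb R^d$. Then $(\langle a_i,g\rangle)_i$ has the same law as $(c_if(x_i))_i$, so

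$$\mathbb P[V_S]=\gamma(K),\qquad K:=\{w\in\mathbb R^d:\langle a_i,w\rangle\ge0\text{ for all }i\}.$$

**Definition 1.** The *repair cost at offset* $y\in\mathbb R^d$ is $D(y):=\mathbb E\operatorname{dist}(g+y,K)^2$. The *repair cost* is $\Delta:=D(0)$.

When $\Sigma$ is invertible, this may be written directly in terms of network outputs:

$$\Delta=\mathbb E_{\xi\sim\mathcal N(0,\Sigma)}\ \min_{z:\ c_iz_i\ge0\ \forall i}\ (z-\xi)^T\Sigma^{-1}(z-\xi).$$

So one draws a network, finds the smallest correction in kernel norm that fixes its training mistakes, and records the squared norm. In convex geometry, $\Delta$ is the *statistical dimension* of the polar cone of $K$ (Amelunxen et al., 2014).

Two extreme cases give a sense of scale. If $\Sigma=\mathbb I$, each label is repaired separately and $\Delta=n/2$. If $\Sigma=cc^T$, one correction repairs all the labels and $\Delta=1/2$.

## 4 PAC-Bayes with a Head Start

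The information content measures how surprising the training set is to a learner who has seen nothing. One may instead let the learner see $j$ of the points first.

**Definition 2.** Suppose $\mathbb P[V_S]>0$. For $0\le j<n$, the *residual information* is

$$\mathcal I_j[V_S]:=-\ln\ \mathbb E_T\,\frac{\mathbb P[V_S]}{\mathbb P[V_T]},$$

where $T$ is a uniformly random $j$-element subset of $\{1,\dots,n\}$.

Thus $\mathcal I_0=\mathcal I$. Similar averages over subsamples appear in the intrinsic Bayes factors of Berger and Pericchi (1996).

**Lemma 1 (Conditional PAC-Bayes).** *Fix $0\le j<n$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over an iid training set, either $\mathbb P[V_S]=0$ or*

$$\ln\frac1{1-\varepsilon(V_S)}\le\frac{\mathcal I_j[V_S]+\ln(1/\delta)}{n-j}.$$

*The same holds with $\varepsilon(V_S)$ replaced by the error of a single draw $f\sim\mathbb P(\cdot\mid V_S)$, the probability being over both $S$ and $f$.*

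The case $j=0$ is classical (McAllester, 1998), and the general case uses the same moment calculation. What matters is that the average over $T$ sits *inside* the logarithm. A small fraction of informative subsets is then enough to make $\mathcal I_j$ small.

## 5 Information via Repair

Define two complexity measures. The first adds up repair costs along a ray:

$$\mathcal C_{\rm ray}:=\inf_{y\in\mathbb R^d}\left\{\frac12|y|^2+\frac14\int_1^\infty D(sy)\,\frac{\mathrm ds}s\right\}.$$

The second looks for a large ellipsoid inside $K$ whose centre is near the origin:

$$\mathcal C_{\rm ell}:=\inf\left\{\frac12|y|^2-\ln\det M\ :\ 0\prec M\preceq\mathbb I,\ \ |Ma_i|\le\langle a_i,y\rangle\text{ for all }i\right\}.$$

Both are convex minimisations that depend only on $(\Sigma,c)$. The second is a standard log-determinant programme and involves no integration. Finally, define the increasing function

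$$\Psi(x):=x\,\big[1+2\ln(2+n/x)\big].$$

**Theorem 1 (Two-sided information content).** *Suppose $\mathbb P[V_S]>0$. Then:*

*(a)* $\ \mathcal C_{\rm ray}\le\mathcal I[V_S]\le21\,\mathcal C_{\rm ray}$.

*(b)* $\ \tfrac12\,\mathcal C_{\rm ell}\le\mathcal I[V_S]\le\Psi(\mathcal C_{\rm ell})$.

*(c) If $\Sigma$ is invertible, then for every $\lambda>0$,*

$$\mathcal I[V_S]\le\Psi\Big(\tfrac\lambda2\,c^T\Sigma^{-1}c+\tfrac12\ln\det(\mathbb I+\Sigma/\lambda)\Big).$$

To interpret part (a), note that $D(sy)=s^2\,\mathbb E\operatorname{dist}(y+g/s,K)^2$. This is the cost of repairing a reference network $y$ after noise of size $1/s$, measured in units of that noise. Up to a constant, the information content is the cost of reaching $y$ plus one repair cost for each halving of the noise.

Part (b) removes the floor in (2). Writing $\iota=\mathcal I[V_S]/n$, it gives

$$\iota\ \le\ \Psi(\mathcal C_{\rm ell})/n\ \le\ 2\iota\,\big[1+2\ln\big(2+\tfrac1{2\iota}\big)\big].$$

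So the deterministic bound is $o(n)$ exactly when the information content is. Part (c) evaluates the programme at one explicit point. Parts (a) and (b) allow singular $\Sigma$.

## 6 Generalisation via Deletion

Theorem 1(a) shows that information accumulates over all noise scales. This section shows that one scale is enough to control the test error.

### 6.1 Deleting One Constraint

The next two lemmas hold for any nonzero $a_1,\dots,a_n\in\mathbb R^d$ with $\gamma(K)>0$, whether or not they span $\mathbb R^d$. Let $m:=\mathbb E[g\mid g\in K]$ be the centre of mass, and let $K_i$ be the cone obtained by deleting the $i$th constraint.

**Lemma 2 (Leave-one-out inequality).**

$$\sum_{i=1}^n\left(1-\frac{\gamma(K)}{\gamma(K_i)}\right)\le2|m|^2.$$

The $i$th summand is the chance that a random solution for the other $n-1$ points misclassifies point $i$. To delete many points, a bound is needed that cannot grow as constraints are removed.

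**Lemma 3 (Centre of mass).** $\ |m|^2\le\min\{4\Delta,\,d\}$.

Deleting constraints enlarges the cone, which can only reduce $\Delta$. So *every* subset of the training set has at most $\min\{8\Delta,2d\}$ expected leave-one-out mistakes.

### 6.2 The Generalisation Bound

**Theorem 2 (Generalisation by repair cost).** *Fix $\delta\in(0,1)$, and let $k:=\lceil\min\{8\Delta,\,2\operatorname{rank}\Sigma\}\rceil$ be computed from the training set. With probability at least $1-\delta$ over $n$ iid examples, either $\mathbb P[V_S]=0$ or both of the following hold:*

$$\varepsilon(V_S)\le\frac1n\left(\sqrt k+\sqrt{\ln\frac{2k(k+1)}\delta}\right)^2, \tag{4}$$

$$\ln\frac1{1-\varepsilon(V_S)}\le\frac{\mathcal I[V_S]+\ln(2/\delta)}n. \tag{5}$$

*The same holds for a single draw from the version space, in the sense of Lemma 1.*

Inequality (4) is the new one. It says that $\varepsilon(V_S)=O\big((\Delta+1+\ln\frac1\delta)/n\big)$. Inequality (5) is classical. It is included so that the theorem dominates the bound $(\mathcal I[V_S]+\ln\frac{2n}\delta)/(n-1)$ of Bernstein and Yue (2021) on every training set, constants included.

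**Corollary 1 (Random solutions are optimal).** *Suppose that all Gram matrices of the prior have rank at most $r$, and that $\mathbb P[V_S]>0$ almost surely at every sample size. Then $\mathbb E\,\varepsilon(V_S)\le2r/(n+1)$, and with probability at least $1-\delta$,*

$$\varepsilon(V_S)\le\frac{\big(\sqrt{2r}+\sqrt{\ln(1/\delta)}\big)^2}n.$$

*The same holds for a single draw from the version space.*

This covers linear classifiers on $\mathbb R^r$ with Gaussian weights, for any strictly separable data distribution. No margin is required, and the target need not be typical of the prior. The rate matches, up to a constant, the lower bound that applies to all learners (Ehrenfeucht et al., 1989).

### 6.3 Computing the Repair Cost

**Proposition 1.** *Suppose $\mathbb P[V_S]>0$. Then:*

*(a)* $\ \Delta\le2\,\mathcal I[V_S]$.

*(b) With probability at least $1-\eta$ over a single draw of $g$,*

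$$\big|\operatorname{dist}(g,K)-\sqrt\Delta\big|\le1+\sqrt{2\ln(2/\eta)}.$$

*(c) If $\Sigma$ is invertible, then for every $\lambda>0$,*

$$\Delta\le2\operatorname{tr}\big[\Sigma(\Sigma+\lambda\mathbb I)^{-1}\big]+4\lambda\ln(n+1)\,c^T\Sigma^{-1}c+4.$$

By part (a), inequality (4) alone recovers rule (1) up to a constant. By part (b), it can be certified by drawing one Gaussian vector and solving one quadratic programme.

## 7 Examples

### 7.1 A Logarithmic Gap for the Perceptron

Take a linear classifier on $\mathbb R^r$, $r\ge2$, with standard Gaussian weights. Let the inputs be uniform on a sphere about the origin, labelled by a fixed linear teacher.

**Proposition 2.** *Let $\eta=(\sqrt{2r}+\sqrt{\ln(1/\delta)})^2/n$ and suppose $\eta\le1/4$. With probability at least $1-\delta$,*

$$\varepsilon(V_S)\le\eta\qquad\text{and}\qquad\mathcal I[V_S]\ge(r-1)\ln\frac1{2\pi\eta}.$$

So even in this textbook model, rule (1) with the exact information content loses a factor of order $\ln(n/r)$.

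### 7.2 A Vacuous Bound Made Fast for Deep Relu Networks

The infinitely wide relu network of depth $L$ in Bernstein and Yue (2021) takes inputs of norm $\sqrt{d_0}$. Its covariance is the $(L-1)$-fold iterate of

$$h(t)=\tfrac1\pi\big[\sqrt{1-t^2}+t(\pi-\arccos t)\big],$$

evaluated at $x^Tx'/d_0$ (Cho and Saul, 2009). Place the inputs on the arc $x(u)=\sqrt{d_0}\,(\cos u,\sin u,0,\dots,0)$ with $0<|u|\le1$, and label them by $\operatorname{sign}u$.

**Proposition 3.** *Every such training set has $\mathbb P[V_S]>0$ and $\Delta\le A_L$, where $A_L$ depends only on the depth. If $u=\pm\exp(-1/U^2)$, with a fair sign and an independent $U$ uniform on $(0,1)$, then $\mathcal I[V_S]\ge n^{3/2}$ with probability tending to one.*

For this fixed architecture and fixed data distribution, rule (1) becomes vacuous as $n$ grows. Theorem 2 certifies a test error of $O(1/n)$.

## 8 Conclusion

The information content of an infinitely wide network is, up to a factor of 21, a sum of repair costs over noise scales plus the cost of a reference network. The test error of a typical solution is controlled by the repair cost at a single scale. This explains how a solution can store far more bits than there are training labels and still generalise.

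The results here are theoretical, and the constants 21 and 8 are not claimed to be optimal. At moderate sample sizes, (5) may be numerically smaller than (4). Proposition 1(b) makes that comparison inexpensive to explore.

## Appendix A: Proofs

The following published results are used. Here $B$ is a standard Brownian motion in $\mathbb R^d$ with respect to some filtration, and $A$ is a Borel set.

**F1** (Lehec, 2013). If $u$ is progressively measurable and $B_1+\int_0^1u_t\,\mathrm dt\in A$ almost surely, then $\ln(1/\gamma(A))\le\frac12\mathbb E\int_0^1|u_t|^2\mathrm dt$. Indeed, the right-hand side bounds the relative entropy of the endpoint with respect to $\gamma$, and any law on $A$ has relative entropy at least $\ln(1/\gamma(A))$.

**F2** (Föllmer, 1985; Lehec, 2013). Let $\gamma(A)>0$ and $p_t(x)=\Pr[x+\sqrt{1-t}\,g\in A]$. On a suitable filtered space there is an adapted process $X_t=B_t+\int_0^tv_s\,\mathrm ds$, with $v_t=\nabla\ln p_t(X_t)$, such that $X_1\sim\gamma(\cdot\mid A)$ and $\mathbb E\int_0^1|v_t|^2\mathrm dt=2\ln(1/\gamma(A))$. Since $X_1\in A$, this implies the transport inequality

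$$\mathbb E\operatorname{dist}(g,A)^2\le2\ln(1/\gamma(A)). \tag{6}$$

**F3.** Let $X\sim\gamma(\cdot\mid A)$ with $A$ convex. Then $\operatorname{Cov}X\preceq\mathbb I$ (Brascamp and Lieb, 1976). For $a\ne0$, the variable $Z=\langle a,X\rangle$ has a log-concave density and a log-concave distribution function (Prékopa, 1973). If also $Z\ge0$, then $\operatorname{Var}Z\le(\mathbb EZ)^2$ (Barlow et al., 1963).

**F4** (Šidák, 1967). A centred Gaussian vector satisfies $\Pr[|Z_i|\le t_i\ \forall i]\ge\prod_i\Pr[|Z_i|\le t_i]$.

Write $\mathcal I=\mathcal I[V_S]$, and let $\Pi$ be the Euclidean projection onto $K$. The event $g\in K$ depends only on the direction of $g$, which is independent of $|g|$. Hence

$$\mathbb E\big[\,|g|^2\mid g\in K\big]=d. \tag{7}$$

### Proof of Lemma 1

A function with $\varepsilon(f)=1$ belongs to $V_S$ with probability zero over $S$. By Fubini's theorem, such functions almost surely carry no prior mass in $V_S$. They are omitted from the integrals below.

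For $|T|=j$, set

$$W_T:=\frac1{\mathbb P[V_T]}\int_{V_S}(1-\varepsilon(f))^{-(n-j)}\,\mathrm d\mathbb P(f),$$

with $W_T=0$ if $\mathbb P[V_T]=0$. Condition on the examples in $T$. A fixed $f\in V_T$ fits the remaining examples with probability $(1-\varepsilon(f))^{n-j}$, so $\mathbb EW_T\le1$.

The average $W$ of the $W_T$ therefore has mean at most one. When $\mathbb P[V_S]>0$,

$$W=\mathrm e^{-\mathcal I_j}\,\mathbb E\big[(1-\varepsilon(f))^{-(n-j)}\mid f\in V_S\big]\ \ge\ \mathrm e^{-\mathcal I_j}\,(1-\varepsilon(V_S))^{-(n-j)},$$

by Jensen's inequality. Markov's inequality for $W$ proves the first claim. For a single draw, apply Markov's inequality to $\mathrm e^{-\mathcal I_j}(1-\varepsilon(f))^{-(n-j)}$, taken as zero when $\mathbb P[V_S]=0$. Its mean over $(S,f)$ is $\mathbb EW$. ∎

### Proof of Theorem 1(a)

Write $J(y)=\int_1^\infty D(sy)\,\mathrm ds/s$.

*Lower bound.* Apply F2 with $A=K$, and put $w_t=v_t-\mathbb Ev_t$. Since $\int_0^1\mathbb Ev_t\,\mathrm dt=m$,

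$$X_1=m+B_1+\int_0^1w_t\,\mathrm dt,\qquad\mathbb E\int_0^1|w_t|^2\mathrm dt=2\mathcal I-\int_0^1|\mathbb Ev_t|^2\mathrm dt\le2\mathcal I-|m|^2.$$

Fix $\tau\in(0,1)$ and condition on the final increment $G=B_1-B_{1-\tau}$. It is independent of everything up to time $1-\tau$, so

$$\mathbb E[X_1\mid G]=m+G+\mathbb E\Big[\int_{1-\tau}^1w_t\,\mathrm dt\ \Big|\ G\Big].$$

This point lies in $K$, because $K$ is closed and convex. Since $K$ is a cone and $G\sim\sqrt\tau\,g$,

$$\tau\,D(m/\sqrt\tau)=\mathbb E\operatorname{dist}(m+G,K)^2\le\mathbb E\Big|\int_{1-\tau}^1w_t\,\mathrm dt\Big|^2.$$

Divide by $\tau^2$ and integrate over $(0,1)$. The substitution $s=\tau^{-1/2}$ turns the left-hand side into $2J(m)$. Hardy's inequality bounds the right-hand side by $4\,\mathbb E\int_0^1|w_t|^2\mathrm dt$. Thus $2J(m)\le8\mathcal I-4|m|^2$, which gives

$$\mathcal C_{\rm ray}\le\tfrac12|m|^2+\tfrac14J(m)\le\mathcal I. \tag{8}$$

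*Upper bound.* The idea is to write $B_1$ as a time average of an adapted process, and to repair that process at each instant. Fix $y$ with $J(y)<\infty$. For $t<1$ define

$$Y_t=\int_0^t\frac{\mathrm dB_r}{1-r},\qquad\sigma_t^2=\frac t{1-t},\qquad s_t=(1-t)^{-1/4}.$$

Then $Y_t\sim\mathcal N(0,\sigma_t^2\mathbb I)$. Integration by parts gives $\int_0^tY_r\,\mathrm dr=B_t-(1-t)Y_t$. Since $\int_0^1\sigma_t\,\mathrm dt<\infty$ and $(1-t)Y_t\to0$ in $L^2$, it follows that $\int_0^1Y_t\,\mathrm dt=B_1$ almost surely. Also,

$$\beta:=\int_0^1\sigma_ts_t\,\mathrm dt=\frac{\Gamma(3/2)\Gamma(1/4)}{\Gamma(7/4)}<3.5.$$

Let $Z_t=Y_t+\sigma_ts_t\,y$ and $R_t=\Pi Z_t-Z_t$. The drift $u_t=\beta y+R_t$ is adapted and continuous on $[0,1)$, and

$$B_1+\int_0^1u_t\,\mathrm dt=\int_0^1(Z_t+R_t)\,\mathrm dt=\int_0^1\Pi Z_t\,\mathrm dt\in K.$$

Since $Z_t\sim\sigma_t(g+s_ty)$, one has $\mathbb E|R_t|^2=\sigma_t^2D(s_ty)\le D(s_ty)/(1-t)$. Since $\mathrm ds_t/s_t=\mathrm dt/(4(1-t))$, this gives $\mathbb E\int_0^1|R_t|^2\mathrm dt\le4J(y)$. By F1, the triangle inequality in $L^2$, and Cauchy–Schwarz,

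$$\mathcal I\le\tfrac12\big(\beta|y|+2\sqrt{J(y)}\big)^2\le(\beta^2+8)\big(\tfrac12|y|^2+\tfrac14J(y)\big).$$

Take the infimum over $y$, and note that $\beta^2+8<21$. ∎

### Proof of Theorem 1(b) and (c)

*Lower bound.* Let $X\sim\gamma(\cdot\mid K)$ and $M=(\operatorname{Cov}X)^{1/2}$. By F3, $0\prec M\preceq\mathbb I$ and $|Ma_i|\le\langle a_i,m\rangle$. So $(m,M)$ is feasible.

By (7), the differential entropy of $X$ equals $\frac d2\ln(2\pi\mathrm e)-\mathcal I$. Gaussians maximise entropy for a given covariance, so this is at most $\frac d2\ln(2\pi\mathrm e)+\ln\det M$. Hence $-\ln\det M\le\mathcal I$. Inequality (8) gives $\frac12|m|^2\le\mathcal I$, and so $\mathcal C_{\rm ell}\le2\mathcal I$.

*Upper bound.* This step uses Šidák's inequality in the manner of classical volume estimates (Gluskin, 1989). Let $(y,M)$ be feasible, let $t\ge1$, and define the symmetric set

$$Q=\{x:|\langle a_i,x\rangle|\le t|Ma_i|\text{ for all }i\}.$$

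Feasibility gives $ty+Q\subset K$. By F4 and the tail bound $\Pr[|g_1|>t]\le\mathrm e^{-t^2/2}$,

$$\gamma(M^{-1}Q)=\Pr[Mg\in Q]\ge(1-\mathrm e^{-t^2/2})^n. \tag{9}$$

Since $M\preceq\mathbb I$, the density of $Mg$ is at most $1/\det M$ times that of $g$. So $\gamma(Q)\ge\det M\cdot\Pr[Mg\in Q]$. By the symmetry of $Q$,

$$\gamma(ty+Q)=\mathrm e^{-t^2|y|^2/2}\int_Q\cosh(t\langle y,x\rangle)\,\mathrm d\gamma(x)\ge\mathrm e^{-t^2|y|^2/2}\gamma(Q).$$

Combine these estimates, use $t\ge1$ and $-\ln\det M\ge0$, and optimise over $(y,M)$:

$$\mathcal I\le t^2\,\mathcal C_{\rm ell}-n\ln(1-\mathrm e^{-t^2/2}).$$

As $\mathcal I\ge\ln2$, letting $t\to\infty$ rules out $\mathcal C_{\rm ell}=0$. Now take $t^2=2\ln(2+n/\mathcal C_{\rm ell})$. The last term becomes $n\ln\big(1+\frac1{1+n/\mathcal C_{\rm ell}}\big)\le\mathcal C_{\rm ell}$. This proves (b).

*Closed form.* If $\Sigma$ is invertible, the $a_i$ form a basis, and $H=\sum_ia_ia_i^T$ has the same eigenvalues as $\Sigma$. Define $(y,M)$ by

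$$\langle a_i,y\rangle=\sqrt\lambda\ \text{ for all }i,\qquad M=(\mathbb I+H/\lambda)^{-1/2}. \tag{10}$$

Then $|Ma_i|^2\le a_i^T(\mathbb I+a_ia_i^T/\lambda)^{-1}a_i\le\lambda$, so the pair is feasible. Moreover $|y|^2=\lambda\,c^T\Sigma^{-1}c$ and $-\ln\det M=\frac12\ln\det(\mathbb I+\Sigma/\lambda)$. Since $\Psi$ is increasing, (c) follows from (b). ∎

### Proof of Lemma 2

The proof translates the cone along its own centre of mass and measures the gain in two ways. Put $q_i=1-\gamma(K)/\gamma(K_i)\in[0,1)$ and $b_i=\langle a_i,m\rangle>0$.

First, $\gamma(K-tm)=\int_K\mathrm e^{t\langle m,x\rangle-t^2|m|^2/2}\,\mathrm d\gamma(x)$. Its derivative at $t=0$ is $\gamma(K)|m|^2$.

Second, for $t>0$ the set $K-tm=\{x:\langle a_i,x\rangle\ge-tb_i\ \forall i\}$ contains $K$ and each of the sets

$$E_i=\{x\in K_i:-tb_i\le\langle a_i,x\rangle<0\}.$$

These $n+1$ sets are disjoint, because a point of $E_i$ violates constraint $i$ and no other.

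Let $F_i$ be the distribution function of $Z_i=\langle a_i,X\rangle$ for $X\sim\gamma(\cdot\mid K_i)$. Then $F_i(0)=q_i$ and

$$\gamma(E_i)=\frac{\gamma(K)}{1-q_i}\,\big[F_i(0)-F_i(-tb_i)\big].$$

If $q_i>0$, then zero is interior to the support of $Z_i$. By F3, the density is continuous and positive there. Comparing the two descriptions as $t\downarrow0$ gives

$$|m|^2\ge\sum_{i:\,q_i>0}\frac{b_i\,F_i'(0)}{1-q_i}. \tag{11}$$

Fix such an $i$ and drop the subscript. Let $\alpha=F'(0)/q>0$. Concavity of $\ln F$ gives $F(z)\le q\,\mathrm e^{\alpha z}$. Since $b=\mathbb E[Z\mid Z\ge0]$,

$$(1-q)\,b=\int_0^\infty(1-F(z))\,\mathrm dz\ \ge\int_0^{\ln(1/q)/\alpha}(1-q\,\mathrm e^{\alpha z})\,\mathrm dz=\frac{\ln(1/q)-(1-q)}\alpha\ \ge\ \frac{(1-q)^2}{2\alpha}.$$

So the corresponding term of (11), which equals $b\alpha q/(1-q)$, is at least $q/2$. Summing over $i$ proves the lemma. ∎

### Proof of Lemma 3

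Equation (7) and Jensen's inequality give $|m|^2\le d$.

For the other bound, apply F2 with $A=K$. Let $U=\int_0^1v_t\,\mathrm dt$, which is square integrable and has mean $m$. For $z\in K$ one has $K+z\subset K$, so $p_t$ is nondecreasing in the direction $z$. Therefore $\langle U,z\rangle\ge0$ simultaneously for all $z\in K$. In particular, $\langle U,\Pi B_1\rangle\ge0$.

By (7), $\mathbb E|B_1+U|^2=d=\mathbb E|B_1|^2$. Expanding the square,

$$\mathbb E|U|^2=-2\,\mathbb E\langle U,B_1\rangle\le2\,\mathbb E\langle U,\Pi B_1-B_1\rangle\le2\sqrt{\mathbb E|U|^2}\,\sqrt\Delta.$$

Hence $|m|^2\le\mathbb E|U|^2\le4\Delta$. ∎

### Proof of Theorem 2

For $\theta>0$, call a training set *$\theta$-stable* if $\mathbb P[V_S]>0$ and, for every nonempty $T$,

$$\sum_{i\in T}\left(1-\frac{\mathbb P[V_T]}{\mathbb P[V_{T\setminus\{i\}}]}\right)\le\theta.$$

*Step 1: stability.* The cone in $\mathbb R^d$ cut out by $(a_i)_{i\in T}$ contains $K$, so its repair cost is at most $\Delta$. Apply Lemmas 2 and 3 to that cone. They show that every $S$ with $\mathbb P[V_S]>0$ is $\theta$-stable for all $\theta\ge\min\{8\Delta,2d\}$.

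*Step 2: residual information.* Suppose that $S$ is $\theta$-stable and $\theta<j+1\le n$. Start from $T_n=\{1,\dots,n\}$, and obtain $T_{l-1}$ from $T_l$ by deleting a uniformly random element. Then $T_j$ is a uniform $j$-subset, and

$$\frac{\mathbb P[V_S]}{\mathbb P[V_{T_j}]}=\prod_{l=j+1}^n\frac{\mathbb P[V_{T_l}]}{\mathbb P[V_{T_{l-1}}]}.$$

Given $T_n,\dots,T_l$, the $l$th factor has mean at least $1-\theta/l\ge1-\theta/(j+1)$. Taking these conditional expectations in turn, starting from $l=j+1$, gives

$$\mathrm e^{-\mathcal I_j[V_S]}\ge\Big(1-\frac\theta{j+1}\Big)^{n-j}. \tag{12}$$

*Step 3: a fixed level.* Fix $\theta,\ell>0$ before seeing the data, and choose $j$ by

$$j+1=\left\lceil\frac{n\sqrt\theta}{\sqrt\theta+\sqrt\ell}\right\rceil.$$

Then $0\le j<n$ and $n-j\ge n\sqrt\ell/(\sqrt\theta+\sqrt\ell)$. Apply Lemma 1 with failure probability $\mathrm e^{-\ell}$. Outside the failure event, if $S$ is $\theta$-stable and $\theta<j+1$, then (12) gives

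$$1-\varepsilon(V_S)\ge\Big(1-\frac\theta{j+1}\Big)\mathrm e^{-\ell/(n-j)}\ge1-\frac\theta{j+1}-\frac\ell{n-j}.$$

The outer inequality is trivial when $\theta\ge j+1$. So, with probability at least $1-\mathrm e^{-\ell}$, either $S$ is not $\theta$-stable or

$$\varepsilon(V_S)\le\frac\theta{j+1}+\frac\ell{n-j}\le\frac{(\sqrt\theta+\sqrt\ell)^2}n. \tag{13}$$

*Step 4: union bound.* Apply (13) for each $\theta=1,2,\dots$, with $\ell=\ln(2\theta(\theta+1)/\delta)$. The failure probabilities sum to $\delta/2$. By Step 1, the instance $\theta=k$ gives (4). Lemma 1 with $j=0$ and failure probability $\delta/2$ gives (5). The single-draw statement follows in the same way from the single-draw form of Lemma 1. ∎

### Proof of Corollary 1

By Step 1 above, the training set is almost surely $2r$-stable. The tail bound is (13) with $\theta=2r$ and $\ell=\ln(1/\delta)$.

For the mean, let $S'$ consist of $S$ and one fresh example. Then $\mathbb E\,\varepsilon(V_S)=\mathbb E\big[1-\mathbb P[V_{S'}]/\mathbb P[V_S]\big]$. The quantity in brackets is one of $n+1$ exchangeable leave-one-out terms, whose sum is at most $2r$. ∎

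### Proof of Proposition 1

Part (a) is (6).

For (b), the function $\operatorname{dist}(\cdot,K)$ is 1-Lipschitz. By the Gaussian Poincaré inequality its variance is at most one, so its mean is within one of $\sqrt\Delta$. By Gaussian concentration, it is within $\sqrt{2\ln(2/\eta)}$ of its mean with probability at least $1-\eta$.

For (c), take $(y,M)$ from (10), and take $Q$ as in (9) with $t^2=2\ln(n+1)$. Then $\gamma(M^{-1}Q)\ge(1-\frac1{n+1})^n\ge1/\mathrm e$. So (6) gives $\mathbb E\operatorname{dist}(g,M^{-1}Q)^2\le2$. Since $ty+Q\subset K$ and $M$ is a contraction,

$$\operatorname{dist}(g,K)\le|(\mathbb I-M)g-ty|+\operatorname{dist}(g,M^{-1}Q).$$

Therefore $\Delta\le2\operatorname{tr}[(\mathbb I-M)^2]+2t^2|y|^2+4$. Finally, $(\mathbb I-M)^2\preceq\mathbb I-M^2$, and $\operatorname{tr}(\mathbb I-M^2)=\operatorname{tr}[\Sigma(\Sigma+\lambda\mathbb I)^{-1}]$. ∎

### Proof of Proposition 2

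Corollary 1 gives $\varepsilon(V_S)\le\eta$ with probability at least $1-\delta$. On this event, Markov's inequality shows that at least half of the mass of $V_S$ has error at most $2\eta$.

The error of a weight vector is its angle to the teacher divided by $\pi$. So that half of the mass lies within angle $\vartheta=2\pi\eta\le\pi/2$ of the teacher. The substitution $\sin\phi=\sin\vartheta\sin\psi$ shows that

$$\int_0^\vartheta\sin^{r-2}\phi\,\mathrm d\phi\le\sin^{r-1}\vartheta\int_0^{\pi/2}\sin^{r-2}\psi\,\mathrm d\psi.$$

The spherical cap of angle $\vartheta$ therefore has measure at most $\frac12\sin^{r-1}\vartheta$. Hence $\mathbb P[V_S]\le(2\pi\eta)^{r-1}$. ∎

### Proof of Proposition 3

On the circle, $f$ is stationary with covariance $\kappa(u)=h^{\circ(L-1)}(\cos u)=\sum_{\nu\ge0}\lambda_\nu\cos\nu u$, where $\lambda_\nu\ge0$. For $u\in[0,\pi]$, the difference $h(\cos u)-\cos u=(\sin u-u\cos u)/\pi$ is nonnegative and $O(u^3)$. Iterating gives

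$$\cos u\le\kappa(u)=1-u^2/2+O(|u|^3). \tag{14}$$

*Sample paths.* By (14),

$$16\sum_\nu\lambda_\nu\sin^4(\nu u/2)=6-8\kappa(u)+2\kappa(2u)=O(|u|^3).$$

Taking $u=1/N$ gives $\sum_{N\le\nu<2N}\lambda_\nu=O(N^{-3})$, so $\sum_\nu\nu^{5/2}\lambda_\nu<\infty$. Thus $f$ has a mean-square derivative with $\mathbb E|f'(u)-f'(u')|^2=O(|u-u'|^{1/2})$. This derivative is Gaussian, so Kolmogorov's criterion gives it a continuous version. By Fernique's theorem, $\Lambda:=\sup|f'|$ satisfies $\mathbb E\Lambda^2<\infty$.

*A separating function.* The function $h$ has nonnegative Taylor coefficients, since $h(0)=1/\pi$, $h'(0)=1/2$ and $h''(t)=1/(\pi\sqrt{1-t^2})$. The same is then true of $h^{\circ(L-1)}$, and its linear coefficient $b$ is positive. So $\kappa-b\cos$ is a positive semidefinite kernel. It follows that $\sin$ lies in the reproducing kernel Hilbert space of $\kappa$, with norm at most $b^{-1/2}$.

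Any $\varphi$ in that space satisfies $c_i\varphi(u_i)=\langle a_i,w\rangle$ for all $i$, for some $w$ with $|w|\le\|\varphi\|$. Since $\sin$ strictly separates the sample, $K$ has nonempty interior. So $\mathbb P[V_S]>0$.

*Repair.* By (14), $|f(u)-f(0)\kappa(u)|\le(\Lambda+|f(0)|)\,|u|$. Also $|\sin u|\ge|u|/2$ on $[-1,1]$. So adding the correction

$$\varphi=-f(0)\,\kappa+2(\Lambda+|f(0)|)\sin$$

makes $u\,(f+\varphi)(u)\ge0$ on the whole arc. Since $\|\kappa\|=1$, every training set satisfies

$$\Delta\le\mathbb E\|\varphi\|^2\le\mathbb E\Big[\big(|f(0)|+2b^{-1/2}(\Lambda+|f(0)|)\big)^2\Big]=:A_L<\infty.$$

*Information.* By (14), two oppositely labelled inputs at angular distance $\vartheta$ are both fitted with probability $\arccos(\kappa(\vartheta))/(2\pi)\le\vartheta/(2\pi)$. With probability tending to one, each class contains a point with $U\le n^{-3/4}$. For that pair $\vartheta\le2\exp(-n^{3/2})$, and so $\mathcal I[V_S]\ge n^{3/2}$. ∎
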